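# Global Convergence of Policy Gradient for Wasserstein-Robust Markov Decision Processes under Nominal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when policy gradient finds a globally optimal policy in a finite-horizon Markov decision process with Wasserstein ambiguity on a compact subset of $\mathbb R^d$. The usual argument compares state distributions with a fixed restart law, and it breaks down because worst-case laws can be singular. We show that the method itself can fail. Even with nominal densities bounded above and below, the robust objective can have suboptimal local maxima, and gradient ascent with any fixed restart law can need exponential time. We then let the adversary move the restart state at a random price. The resulting objective is gradient dominated under a coverage condition that is implied by a bound $\kappa$ on the nominal transition densities. At accuracy $\eta$, the domination constant is of order $\kappa\eta^{-1/2}$ on any state space, and of order $\kappa\min\{d,\eta^{-1/2}\}$ on a convex body when the Wasserstein order exceeds one, up to a factor $\log(1/\eta)$. No restart rule improves either order. For sufficiently rich policy classes, a robust actor–critic scheme with Monte Carlo targets and inexact inner optimization therefore reaches a near-optimal policy in polynomially many iterations.

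## 1. Introduction

Hafsi, Mekkaoui, Pham and Yan (2026) derive directional policy gradients for Markov decision processes (MDPs) whose transition laws range over Wasserstein balls, and build an actor–critic algorithm on them. Their guarantees are local, and their convergence theorem concerns an exact scheme on finite spaces. They leave open whether the method reaches a global optimum, and whether it converges with approximate critics, sampled Bellman targets and inexact transport steps.

Without ambiguity, global optimality is well understood. Suppose that episodes are restarted from a law $\rho$ and that the transition densities with respect to $\rho$ are at most $\kappa$. The optimality gap of a policy is then bounded by a multiple of $\kappa$ times its best first-order improvement. This property is called gradient domination.

Robust versions of this argument ask $\rho$ to dominate the laws chosen by the adversary. For Wasserstein balls on a continuous space, no law does so: an arbitrarily small budget lets the adversary round the next state to a finite set of $\rho$-measure zero. The robust value may thus be decided by the behavior of the policy at states that restarts never visit.

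Our starting point is that, at each stage, the worst-case transport map depends on the current state and action only through one scalar multiplier. Drawing this multiplier at random and transporting the restart state accordingly covers all the relevant worst-case laws at once. The sampling distribution changes with the policy, but it yields the gradient of a single fixed objective.

**Related work.** Restart laws and mismatch coefficients go back to Kakade and Langford (2002), and the density bound above is the one used by Munos and Szepesvári (2008). Gradient domination without ambiguity is developed by Scherrer and Geist (2014), Agarwal et al. (2021) and Bhandari and Russo (2024). Our richness condition on the policy class adapts their closure conditions.

For robust MDPs with finitely many states, global guarantees appear in Wang and Zou (2022), Li, Lan and Zhao (2022) and Wang, Ho and Petrik (2023). Kitamura et al. (2026) show that domination can fail for more general uncertainty sets and give sufficient conditions for it. In this literature, coverage is obtained by giving every state positive initial mass. Zhou et al. (2023) treat function approximation for two specially designed uncertainty sets. On continuous spaces, Li, Hu, Kuhn and Li (2026) prove a linear rate up to a uniform policy-evaluation error, and Huang et al. (2026) study discounted actor–critic learning under transport and divergence uncertainty. We know of no earlier gradient domination inequality for Wasserstein balls whose constant is controlled by nominal coverage.

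Several tools are borrowed. Training against a priced transport adversary is the method of Sinha, Namkoong and Duchi (2018). The contraction in Lemma 3.4 is McCann's (1997) displacement interpolation. The exponent $1/2$ is the one in Dudley's (1974) approximation of planar convex sets by polygons. The optimization argument in Theorem 3.8 follows Davis and Drusvyatskiy (2019) and Jin, Netrapalli and Jordan (2020). Levy et al. (2020) prove minibatch bounds like Proposition 3.9 for divergence balls.

| Work | States | Ambiguity | Guarantee | Coverage |
|---|---|---|---|---|
| Bhandari and Russo (2024) | general | none | global | nominal |
| Wang, Ho and Petrik (2023) | finite | rectangular | global | mass at every state |
| Hafsi et al. (2026), exact scheme | finite | Wasserstein | stationarity | none |
| **This paper** | compact | Wasserstein | global | nominal |

**Our main contributions.**

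1. **Gradient domination.** Restarts attacked at a random price restore gradient domination, with constants that involve neither the radius nor any regularity of the value functions (Theorem 3.6).
2. **Global convergence.** We bound the optimality gap of a robust actor–critic scheme in terms of the number of iterations and of its approximation, sampling and optimization errors (Theorem 3.8 and Proposition 3.9).
3. **Failure of ordinary restarts.** With any fixed restart laws, robust policy gradient can need time exponential in the smaller of the horizon and the dimension (Theorem 4.1).
4. **Optimal constants.** Up to the logarithm, no restart rule has a better dependence on $\kappa$, $d$ and $\eta$ (Theorem 4.2).

**Outline of the paper.** Section 2 fixes the model. Section 3 proves the positive results, and Section 4 the lower bounds.

## 2. Problem formulation

### 2.1. Notations

- The state space $\mathcal X\subset\mathbb R^d$ and the action space $A\subset\mathbb R^{d'}$ are compact, and $|\cdot|$ is the Euclidean norm. When $\mathcal X$ is a convex body, $m$ is its uniform probability measure.
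- We write $p(V)=\int V\,dp$. Inequalities between measures are understood on every Borel set.
- We fix $q\in[1,\infty)$ and $\varepsilon>0$. The $q$-Wasserstein distance is $\mathcal W_q$, and $c(z,y)=|z-y|^q/\varepsilon^q$.
- For $V\in C(\mathcal X)$, a probability measure $p$, $k\in\{1,2\}$ and $s\ge0$,
$$
G_p(V)=\min_{\mathcal W_q(p',p)\le\varepsilon}p'(V),\qquad
I_{k,s}V(z)=\min_{y\in\mathcal X}\Big\{V(y)+\frac sk\,c(z,y)^k\Big\}.
$$

### 2.2. Robust MDP setting

The horizon is $T\ge2$, the initial law is $\mu_0$, and the nominal kernels $P^0_t(x,a)$ are weakly continuous. The running rewards $r_t(x,a)$, $t<T$, and the terminal reward $r_T(x)$ are continuous and nonnegative, normalized so that $\sum_{t\le T}\max r_t\le1$. A reward that depends on the next state alone can be moved to the next stage. Remark 4.3 explains why joint dependence is excluded.

The set $\Pi$ consists of the randomized Markov policies for which $x\mapsto\pi_t(x,\cdot)$ is weakly continuous. Borel kernels $P=(P_t)$ are *admissible* if $\mathcal W_q(P_t(x,a),P_t^0(x,a))\le\varepsilon$ for all $t,x,a$. The robust value $V_t^\pi(x)$ is the infimum over admissible kernels of the expected reward from $(t,x)$, and $J(\pi)=\mu_0(V_0^\pi)$.

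### 2.3. Dynamic programming principle and duality

We use the following facts from Neufeld, Sester and Šikić (2023) and Hafsi et al. (2026, Section 2). For continuous $V$, the map $(x,a)\mapsto G_{P_t^0(x,a)}(V)$ is continuous, and the minimum is attained by a Borel kernel. For $\pi\in\Pi$, the values are continuous, $V_T^\pi=r_T$, and
$$
Q_t^\pi(x,a)=r_t(x,a)+G_{P_t^0(x,a)}(V_{t+1}^\pi),\qquad
V_t^\pi(x)=\int Q_t^\pi(x,a)\,\pi_t(x,da). \tag{2.1}
$$
Kernels attaining these minima are worst-case from every time and state.

By Blanchet and Murthy (2019, Theorem 1), for continuous $V$ with values in $[0,1]$,
$$
G_p(V)=\max_{0\le\lambda\le1}\{p(I_{1,\lambda}V)-\lambda\}. \tag{2.2}
$$
Multipliers $\lambda>1$ are omitted because they give negative values.

Define $Q_t^*$ and $V_t^*$ by (2.1) with the integral replaced by a maximum over $a$. Let $\pi^*$ be a Borel maximizer and $J^*=\mu_0(V_0^*)$. For any continuous $Q$, a low-temperature softmax over a fine finite net of $A$ is a weakly continuous rule that attains $\max_aQ(x,a)$ up to an arbitrarily small uniform error. In particular, $J^*=\sup_\Pi J$.

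## 3. Global optimality of robust policy gradient

### 3.1. Attacked restarts

Fix restart laws $\rho_1,\dots,\rho_{T-1}$ and an accuracy $\eta\in(0,1/e]$, and put $\ell=\log(1/\eta)$. Draw $k$ uniformly from $\{1,2\}$ and, independently, $\log s$ uniformly from $[-3\ell,3\ell]$. Set $\bar IV=\mathbb E[I_{k,s}V]$ and
$$
\mathcal E_0(V)=\mu_0(V),\qquad \mathcal E_t(V)=\rho_t(\bar IV)\quad(t\ge1),\qquad
\bar J(\pi)=\frac1T\sum_{t=0}^{T-1}\mathcal E_t(V_t^\pi).
$$
Each $\mathcal E_t$ is concave and nondecreasing, and $0\le\bar J\le1$.

This objective is the value of a simple episode. An *attack* $\alpha$ consists of admissible kernels and Borel maps $y_t(z,k,s)\in\mathcal X$. Draw a starting time $\tau$ uniformly from $\{0,\dots,T-1\}$.

- If $\tau=0$, draw $X_0\sim\mu_0$. No price is paid.
- If $\tau\ge1$, draw $Z\sim\rho_\tau$ and $(k,s)$. The adversary sets $X_\tau=y_\tau(Z,k,s)$ and pays the price $\frac sk c(Z,X_\tau)^k$.

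The policy and the kernels then run until time $T$. Let $\bar J(\pi,\alpha)$ be the expected reward plus the expected price. The price does not depend on $\pi$. By (2.1) and the measurable maximum theorem, $\bar J(\pi)=\min_\alpha\bar J(\pi,\alpha)$. An attack is *$\delta$-optimal against $\pi$* if it comes within $\delta$ of this minimum.

We measure stationarity by the slope
$$
S(\pi)=\sup_{\pi'\in\Pi}\ \limsup_{h\downarrow0}\frac{\bar J((1-h)\pi+h\pi')-\bar J(\pi)}h .
$$

**Assumption 3.1 (coverage).** One of the following holds.

**(A)** There are $\kappa\ge1$ and $\beta\ge0$ such that, for all admissible $P$, all $1\le t<T$ and all Borel sets $E$,
$$
\mathbb E_{\mu_0}^{\pi^*,P}\big[P^0_{t-1}(X_{t-1},a_{t-1})(E)\big]\le\kappa\rho_t(E)+\beta .
$$
In this case we put $C=12\,\kappa\,\ell\,\eta^{-1/2}$.

**(B)** We have $q>1$, $\mathcal X$ is a convex body, and $P^0_{t-1}(x,a)\le\kappa_1m$ and $m\le\kappa_2\rho_t$ for all $x,a$ and $1\le t<T$. In this case we put $\kappa=\kappa_1\kappa_2$, $\beta=0$, $d_q=1+d/(q-1)$ and $C=33\,\kappa\,\ell\,d_q$.

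**Remark 3.2.** Condition (A) concerns the state after a *nominal* transition. It holds with $\beta=0$ whenever $P^0_{t-1}(x,a)\le\kappa\rho_t$ for all $x,a$. Thus (B) implies (A), and under (B) either constant may be used. If the nominal densities are bounded above and below, $\rho_t$ can be the time-$t$ law of the nominal chain under any fixed policy.

### 3.2. Comparison results

In both lemmas, $V$ and $U$ are continuous and $0\le V\le U\le1$. The lemmas say that an improvement seen at one multiplier is also seen at a random price.

**Lemma 3.3.** For all $z\in\mathcal X$ and $\lambda\in[\eta,1]$,
$$
I_{1,\lambda}U(z)-I_{1,\lambda}V(z)\le\eta+12\,\ell\,\eta^{-1/2}\big(\bar IU-\bar IV\big)(z).
$$

*Proof.* Let $y$ attain $I_{1,\lambda}V(z)$ and put $u=c(z,y)$. Comparison with the choice $y=z$ gives $\lambda u\le1$. For $s>0$, using $y$ as a candidate gives
$$
I_{2,s}V(z)\le I_{1,\lambda}V(z)-\lambda u+su^2/2 .
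$$
The inequality $sv^2/2\ge\lambda v-\lambda^2/(2s)$ gives $I_{2,s}U(z)\ge I_{1,\lambda}U(z)-\lambda^2/(2s)$. Subtracting,
$$
(I_{2,s}U-I_{2,s}V)(z)\ge(I_{1,\lambda}U-I_{1,\lambda}V)(z)-\frac{(su-\lambda)^2}{2s}. \tag{3.1}
$$

We claim that the last fraction is at most $\eta$ when $\log s$ lies in a subinterval of $[-3\ell,3\ell]$ of length at least $\sqrt\eta$.

If $u\ge\lambda\eta^2$, then $\eta^2\le\lambda^2\le\lambda/u\le\eta^{-2}$. For $s=e^h\lambda/u$ with $0\le h\le\sqrt\eta$, the fraction equals $\lambda u(\cosh h-1)\le h^2\le\eta$.

If $u<\lambda\eta^2$, take $s\in[\eta^{-1},\eta^{-2}]$, an interval of logarithmic length $\ell\ge1$. Then $0\le su\le\lambda$, so the fraction is at most $\lambda^2/(2s)\le\eta$.

The event that $k=2$ and $\log s$ lies in this interval has probability at least $\sqrt\eta/(12\ell)$. Since $I_{k,s}U\ge I_{k,s}V$ for all $(k,s)$, the lemma follows from (3.1). ∎

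**Lemma 3.4.** Let $q>1$, let $\mathcal X$ be a convex body, and put $D(\lambda)=m(I_{1,\lambda}U-I_{1,\lambda}V)$. Then $\lambda^{d/(q-1)}D(\lambda)$ is nondecreasing on $(0,\infty)$. Consequently,
$$
D(\lambda)\le33\,\ell\,d_q\;m(\bar IU-\bar IV)\qquad\text{for }\lambda\in[\eta,1].
$$

*Proof.* Fix $0<\lambda<\lambda'$ and put $\xi=(\lambda/\lambda')^{1/(q-1)}$. For a finite set $Y\subset\mathcal X$ and $v\in\mathbb R^Y$, define
$$
F_\lambda(v)=\int\min_{y\in Y}\{v_y+\lambda c(z,y)\}\,m(dz).
$$
Let $E_\lambda(y)$ be the closed set of points $z\in\mathcal X$ at which $y$ attains the minimum. By dominated convergence, the left partial derivative of $F_\lambda$ in $v_y$ is $m(E_\lambda(y))$.

Take $z\in E_\lambda(y)$ and let $z'=y+\xi(z-y)\in\mathcal X$. For any $y'\in Y$,
$$
z-y'=(1-\xi)(z-y)+\xi\,\frac{z'-y'}{\xi},
$$
so convexity gives $c(z,y')\le(1-\xi)c(z,y)+\xi^{1-q}c(z',y')$. Since $\lambda\xi^{1-q}=\lambda'$,
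$$
\begin{aligned}
v_{y'}+\lambda'c(z',y')&\ge v_{y'}+\lambda c(z,y')-\lambda(1-\xi)c(z,y)\\
&\ge v_y+\lambda\xi\,c(z,y)=v_y+\lambda'c(z',y).
\end{aligned}
$$
Hence $E_{\lambda'}(y)$ contains a copy of $E_\lambda(y)$ scaled by $\xi$, and $m(E_{\lambda'}(y))\ge\xi^dm(E_\lambda(y))$.

The Lipschitz function $F_{\lambda'}-\xi^dF_\lambda$ is therefore nondecreasing in each coordinate. Compare its values at $V|_Y$ and $U|_Y$, and let $Y$ run through finer and finer nets. The minima converge uniformly, so $D(\lambda')\ge\xi^dD(\lambda)$. This is the monotonicity.

For $\lambda\in[\eta,1]$ and $s\in[\lambda,\lambda e^{1/d_q}]$, we obtain $D(s)\ge D(\lambda)/e$. The event that $k=1$ and $s$ lies in this interval has probability $1/(12\ell d_q)$, and $12e<33$. ∎

### 3.3. Gradient domination

For $\pi\in\Pi$ and $t<T$, write
$$
U_t=\max_aQ_t^\pi(\cdot,a),\qquad g_t=U_t-V_t^\pi\ge0,\qquad
\Gamma(\pi)=\frac1T\sum_{t=0}^{T-1}\big(\mathcal E_t(U_t)-\mathcal E_t(V_t^\pi)\big).
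$$
Thus $g_t$ is the gain from one greedy action. For bounded Borel functions $e_t\ge0$, define their size along worst-case episodes by
$$
\|e\|_\pi=\lim_{\delta\downarrow0}\ \sup\Big\{\mathbb E^{\pi,\alpha}\sum_{t=\tau}^{T-1}e_t(X_t):\ \alpha\text{ is $\delta$-optimal against }\pi\Big\}.
$$

**Lemma 3.5.** Let $\pi^h\in\Pi$, $0<h\le1$. Suppose that, uniformly in $(t,x)$, we have $\|\pi_t^h(x)-\pi_t(x)\|_{\rm TV}=O(h)$ and
$$
\int Q_t^\pi(x,a)\,\pi^h_t(x,da)\ge V_t^\pi(x)+h\,(g_t-e_t)(x)-o(h).
$$
Then $\liminf_{h\downarrow0}h^{-1}\big(\bar J(\pi^h)-\bar J(\pi)\big)\ge\Gamma(\pi)-\|e\|_\pi$.

*Proof.* Let $\alpha_h$ be an optimal attack against $\pi^h$. The reward of an episode equals
$$
V_\tau^\pi(X_\tau)+\sum_{t=\tau}^{T-1}\big(r_t(X_t,a_t)+V_{t+1}^\pi(X_{t+1})-V_t^\pi(X_t)\big). \tag{3.2}
$$
Every admissible kernel satisfies $r_t+P_t(V^\pi_{t+1})\ge Q_t^\pi$. Take expectations under $(\pi^h,\alpha_h)$, apply the hypothesis, and discard the nonnegative terms $g_t$ with $t>\tau$. Adding the price gives
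$$
\bar J(\pi^h)\ge\frac1T\sum_{t<T}\mathcal E_t(V_t^\pi+hg_t)-h\,\mathbb E^{\pi^h,\alpha_h}\sum_{t=\tau}^{T-1}e_t(X_t)-o(h).
$$
By concavity, the first term is at least $\bar J(\pi)+h\Gamma(\pi)$.

Uniformly over attacks, the episode laws under $\pi^h$ and $\pi$ differ by $O(h)$ in total variation. Hence $\alpha_h$ is $O(h)$-optimal against $\pi$, and the last expectation is at most $\|e\|_\pi+o(1)$. ∎

**Theorem 3.6.** Under Assumption 3.1, every $\pi\in\Pi$ satisfies $\Gamma(\pi)\le S(\pi)$ and
$$
J^*-J(\pi)\le TC\,\Gamma(\pi)+T(2\eta+\beta).
$$
In particular, $J^*-J(\pi)\le TC\,S(\pi)+T(2\eta+\beta)$.

*Proof.* For $\xi>0$, choose $\pi'\in\Pi$ greedy for $Q^\pi$ up to $\xi$. Lemma 3.5 with $\pi^h=(1-h)\pi+h\pi'$ and $e_t\equiv\xi$ gives $S(\pi)\ge\Gamma(\pi)-T\xi$. Letting $\xi\downarrow0$ proves the first claim.

Put $U_T=r_T$, and let $P_t(x,a)$ be a Borel minimizer in $G_{P_t^0(x,a)}(U_{t+1})$. Define
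$$
\Delta_t(x,a)=G_{P_t^0(x,a)}(U_{t+1})-G_{P_t^0(x,a)}(V^\pi_{t+1}).
$$
For $a=\pi_t^*(x)$,
$$
\begin{aligned}
V_t^*(x)-U_t(x)&\le G_{P^0_t(x,a)}(V^*_{t+1})-G_{P^0_t(x,a)}(V^\pi_{t+1})\\
&\le P_t(x,a)\big(V_{t+1}^*-U_{t+1}\big)+\Delta_t(x,a).
\end{aligned}
$$
Iterating, and using $\Delta_{T-1}=0$, we obtain
$$
J^*-J(\pi)\le\mu_0(g_0)+\sum_{t=1}^{T-1}\mathbb E_{\mu_0}^{\pi^*,P}\big[\Delta_{t-1}(X_{t-1},a_{t-1})\big]. \tag{3.3}
$$

The function $I_{1,\lambda}U_t$ is nondecreasing in $\lambda$. Restricting (2.2) to $\lambda\ge\eta$ therefore loses at most $\eta$. Using the same multiplier for $V_t^\pi$ gives
$$
\Delta_{t-1}(x,a)\le\eta+\sup_{\eta\le\lambda\le1}P^0_{t-1}(x,a)\big(I_{1,\lambda}U_t-I_{1,\lambda}V_t^\pi\big). \tag{3.4}
$$

Under (B), Lemma 3.4 and the two density bounds show that the right-hand side is at most $\eta+C\big(\mathcal E_t(U_t)-\mathcal E_t(V_t^\pi)\big)$.

Under (A), Lemma 3.3 bounds the integrand in (3.4) by $\eta+\psi_t$, where
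$$
\psi_t=\min\big\{1,\ 12\,\ell\,\eta^{-1/2}(\bar IU_t-\bar IV_t^\pi)\big\}
$$
does not depend on $\lambda$. Apply (A) to the sets $\{\psi_t>v\}$ and integrate over $v\in[0,1]$. The $t$-th expectation in (3.3) is then at most
$$
2\eta+\beta+\kappa\rho_t(\psi_t)\le2\eta+\beta+C\big(\mathcal E_t(U_t)-\mathcal E_t(V_t^\pi)\big).
$$
In both cases, summing over $t$ and using $C\ge1$ completes the proof. ∎

### 3.4. Convergence of a robust actor–critic scheme

Let $\Theta$ be a compact convex subset of a Euclidean space. Let $\pi^\theta_t(x,a)$ be policy densities with respect to a finite measure $\nu$ on $A$.

**Assumption 3.7.**

(i) The densities and their first two derivatives in $\theta$ are jointly continuous. Uniformly in $(\theta,t,x)$, they satisfy $\int|\nabla_\theta\pi^\theta_t|\,d\nu\le C_1$ and $\int\|\nabla^2_\theta\pi_t^\theta\|\,d\nu\le C_2$. We put $L=1+TC_2+T^2C_1^2$.

(ii) For every $\theta\in\Theta$ there is $\theta'\in\Theta$ with $|\theta'-\theta|\le B$ such that $\|e\|_{\pi^\theta}\le\epsilon_{\rm app}$, where
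$$
e_t(x)=\Big(g_t(x)-\int Q_t^{\pi^\theta}(x,a)\,\langle\nabla_\theta\pi_t^\theta(x,a),\theta'-\theta\rangle\,\nu(da)\Big)_+
$$
and $g_t$ is the greedy gain of $\pi^\theta$.

Part (ii) asks that some parameter direction imitate a greedy step on average over the training episodes. If $\pi^\theta$ is affine in $\theta$ and the class contains a greedy policy for each $Q^{\pi^\theta}$, it holds with $\epsilon_{\rm app}=0$ and $B=\operatorname{diam}\Theta$.

**Algorithm 1 (robust policy gradient with attacked restarts).** Given $\theta_0\in\Theta$ and a step size $\gamma$, repeat for $j=0,\dots,K-1$:

1. Compute an attack $\alpha_j$ that is $\delta$-optimal against $\pi^{\theta_j}$.
2. From an episode, form an estimate $v_j$ of $\nabla_\theta\bar J(\pi^{\theta},\alpha_j)$ at $\theta_j$.
3. Set $\theta_{j+1}=\operatorname{proj}_\Theta(\theta_j+\gamma v_j)$.

Return $\theta_R$, with $R$ uniform on $\{0,\dots,K-1\}$.

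Conditionally on the past and on $\alpha_j$, we require $v_j$ to have bias at most $b$ and second moment at most $M^2$. One can always achieve $b=0$ and $M=TC_1$. Choose a stage $t\in\{\tau,\dots,T-1\}$ uniformly, draw its action from the density $f\propto|\nabla_\theta\pi_t^\theta(X_t,\cdot)|$, and multiply the episode's reward by $(T-\tau)\nabla_\theta\pi_t^\theta/f$, returning zero if this gradient vanishes $\nu$-almost everywhere. If the sensitivity critic of Hafsi et al. is used instead, its error enters through $b$.

**Theorem 3.8.** Under Assumptions 3.1 and 3.7, with $\gamma=1/(M\sqrt{LK})$,
$$
\mathbb E\big[J^*-J(\pi^{\theta_R})\big]\le T\big(C\epsilon_{\rm app}+2\eta+\beta\big)+(1+2TCB)\Big(2M\sqrt{L/K}+2L\delta+b^2\Big)^{1/2}.
$$

*Proof.* Write $F_\alpha(\theta)=\bar J(\pi^\theta,\alpha)$ and $F=\min_\alpha F_\alpha$. The law of an episode contains at most $T$ policy densities, and its reward lies in $[0,1]$. The product rule therefore gives $\|\nabla^2F_\alpha\|\le L$, and it also shows that $\theta\mapsto J(\pi^\theta)$ is $\sqrt L$-Lipschitz. In particular, $F-\frac L2|\cdot|^2$ is concave.

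Define
$$
\mathcal M(\theta)=\max_{\theta'\in\Theta}\{F(\theta')-L|\theta'-\theta|^2\}\in[0,1].
$$
Let $\hat\theta_j$ be the maximizer at $\theta_j$, and put $D_j=|\hat\theta_j-\theta_j|$. Strong concavity gives $F(\hat\theta_j)-F(\theta_j)\ge\frac32LD_j^2$. Hence
$$
\langle\nabla F_{\alpha_j}(\theta_j),\hat\theta_j-\theta_j\rangle\ge F_{\alpha_j}(\hat\theta_j)-F_{\alpha_j}(\theta_j)-\tfrac L2D_j^2\ge LD_j^2-\delta .
$$
Since the projection is nonexpansive,
$$
\mathcal M(\theta_{j+1})\ge\mathcal M(\theta_j)+2L\gamma\langle v_j,\hat\theta_j-\theta_j\rangle-L\gamma^2|v_j|^2 .
$$
Take expectations, use $2LbD_j\le L^2D_j^2+b^2$, and sum over $j$. This yields
$$
L^2\,\mathbb E D_R^2\le\frac1{\gamma K}+L\gamma M^2+2L\delta+b^2=2M\sqrt{L/K}+2L\delta+b^2. \tag{3.5}
$$

Now apply Assumption 3.7(ii) at $\hat\theta_j$. By Taylor's formula and Lemma 3.5, the lower derivative of $F$ at $\hat\theta_j$ in the direction $\theta'-\hat\theta_j$ is at least $\Gamma(\pi^{\hat\theta_j})-\epsilon_{\rm app}$. By the optimality of $\hat\theta_j$, it is at most $2LBD_j$. Theorem 3.6 and the Lipschitz bound on $J$ give
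$$
J^*-J(\pi^{\theta_j})\le TC(\epsilon_{\rm app}+2LBD_j)+T(2\eta+\beta)+\sqrt L\,D_j .
$$
Since $L\ge1$, the result follows from (3.5). ∎

For a target accuracy $\zeta\in(0,1]$, take $\eta=\zeta/(4T)$. When the other errors are small enough, the number of iterations needed is $\widetilde O(\kappa^4d_q^4\zeta^{-4})$ under (B) and $\widetilde O(\kappa^4\zeta^{-6})$ under (A). Here $\widetilde O$ hides logarithms and polynomial factors in $T,B,L,M$.

Step 1 can be carried out with the operations used by Hafsi et al. Let $\widehat V_t$ be continuous critics with $\|\widehat V_t-V_t^\pi\|_\infty\le\epsilon_{\rm cr}$. Define an attack by the following measurable choices.

- At a restart, minimize $\widehat V_\tau(y)+\frac sk c(Z,y)^k$ up to $\epsilon_{\rm opt}$.
- At $(t,x,a)$, draw $N$ samples from $p=P_t^0(x,a)$, with empirical law $\hat p$. Find a law in the $\varepsilon$-ball around $\hat p$ that attains $G_{\hat p}(\widehat V_{t+1})$ up to $\epsilon_{\rm opt}$, and draw the next state from it.

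**Proposition 3.9.** These choices define an attack that is $\delta$-optimal against $\pi$, with
$$
\delta=T\big(2\epsilon_{\rm cr}+\epsilon_{\rm opt}+2N^{-1/2}\big).
$$

*Proof.* Since $\mathbb E\hat p=p$ and $\mathcal W_q^q$ is jointly convex, the resulting kernel $P_t$ is admissible. With $V=V_{t+1}^\pi$, formula (2.2) gives
$$
P_t(x,a)(V)-G_p(V)\le2\epsilon_{\rm cr}+\epsilon_{\rm opt}+\mathbb E\sup_{0\le\lambda\le1}(\hat p-p)(I_{1,\lambda}V).
$$
Write $I_{1,\lambda}V=\int_0^1\mathbf 1\{I_{1,\lambda}V>v\}\,dv$. For fixed $v$, these sets increase with $\lambda$ and are sublevel sets of one real function. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the largest deviation of $\hat p$ from $p$ on them exceeds $u$ with probability at most $2e^{-2Nu^2}$. The last expectation is thus at most $\sqrt{\pi/(2N)}\le2N^{-1/2}$.

The excess at a restart is at most $2\epsilon_{\rm cr}+\epsilon_{\rm opt}$. By (3.2), $\bar J(\pi,\alpha)-\bar J(\pi)$ is the expected sum of these excesses, and an episode contains at most $T$ of them. ∎

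**Remark 3.10.**

1. When $P_t^0(x,a)\le\kappa\rho_{t+1}$, a uniformly accurate critic can be obtained from an average fit. Suppose that $I_{1,\lambda}V^\pi_{t+1}$ is known within $\epsilon$ in $L^1(\rho_{t+1})$ for every $\lambda\in[0,1]$. Substitution in (2.1) and (2.2) then gives $V_t^\pi$ within $\kappa\epsilon$ everywhere.
2. Theorem 3.8 counts actor iterations. We do not bound the cost of fitting the critics or of the minimizations over $y$, which are global optimization problems in general.

## 4. Examples and lower bounds

### 4.1. Failure of fixed restarts

Without ambiguity, two-sided bounds on the transition densities make every stationary policy optimal. In the next example, the adversary turns such a model into a combination lock, which pays off only after a long run of correct actions.

Let $\mathcal X=[0,1]^d$, $A=\{0,1\}$, $T\ge6$ and $\varepsilon=1/(8T)$. For $\theta\in[0,1]^T$, the policy $\pi^\theta$ plays action 1 at time $t$ with probability $\theta_t$.

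**Theorem 4.1.** For every $q\ge1$ and all laws $\rho_1,\dots,\rho_{T-1}$, there is a model with $\varepsilon^qm\le P_t^0(x,a)\le3m$, whose rewards and densities are $O(T)$-Lipschitz in $x$, such that:

(i) The class $\{\pi^\theta\}$ contains a greedy policy for every $Q^\pi$.

(ii) For the uniform distance on $\Pi$, the function $J$ has a local maximum of value at most $J^*/2$.

(iii) Let $F$ be either $J$ or $\frac1T\big(J+\sum_{t=1}^{T-1}\rho_t(V_t^\pi)\big)$. Run projected gradient ascent on $F$ from $\theta=(\frac12,\dots,\frac12)$, with exact gradients under any worst-case kernels. The iterates satisfy $J\le J^*/2$ as long as the sum of the step sizes is at most $\frac1{16}\min\{(4/3)^{T-1},2^d\}$.

*Proof.* **Hidden states.** Let $\bar\rho$ be the average of the $\rho_t$, and let $\{z_i\}$ be a maximal $\varepsilon/2$-separated subset of $\mathcal X$. The open balls $B(z_i,\varepsilon/4)$ are disjoint.

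The set $B(z_i,\varepsilon/8)\cap\mathcal X$ contains an orthant of the ball. By comparing volumes, it contains at least $2^d$ points that are $\varepsilon/32$-separated. The open balls of radius $\varepsilon/64$ around them are disjoint and lie in $B(z_i,\varepsilon/4)$. One of these balls, with center $y_i$, has $\bar\rho$-measure at most $2^{-d}\bar\rho(B(z_i,\varepsilon/4))$. Put
$$
\varphi(x)=\Big(1-\frac{64}{\varepsilon}\min_i|x-y_i|\Big)_+ .
$$
Then $\bar\rho(\varphi>0)\le2^{-d}$, and every state lies within $\varepsilon$ of the set $\{\varphi=1\}$.

**The model.** Let $\chi(x)=\min\{1,(3x_1-1)_+\}$, where $x_1$ is the first coordinate. Let $m_0$ and $m_1$ be uniform on $\{\chi=0\}$ and $\{\chi=1\}$. For $u\in[0,1]$, put
$$
p_u=(1-\varepsilon^q)\big((1-u)m_0+um_1\big)+\varepsilon^qm .
$$
At time 0, set $P_0^0(x,a)=p_a$ and $r_0(x,a)=(1-a)/4$. For $1\le t<T$, set
$$
P_t^0(x,a)=p_{a\chi(x)\varphi(x)},\qquad r_t=\chi(1-\varphi),
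$$
and let $r_T=\chi$. Dividing the rewards by $T+1$ restores the normalization and only slows the ascent, so we omit this factor.

**The values.** The adversary can move all of $p_0$ into $\{\chi=0\}$. By backward induction, for $t\ge1$ and every policy, $V_t^\pi$ vanishes on this set and $G_{p_0}(V_t^\pi)=0$. Hence, for $1\le t<T$,
$$
V_t^\pi=r_t+H_t,\qquad H_t(x)=\pi_t(x,\{1\})\,G_{p_{\chi(x)\varphi(x)}}(V_{t+1}^\pi). \tag{4.1}
$$
Action 1 is therefore greedy at these stages. Since $Q_0^\pi$ does not depend on the state, (i) follows.

Let $w_t=\sup_uG_{p_u}(V_t^\pi)$. Moving every state to the nearest $y_i$ gives
$$
w_t\le w_{t+1}\sup_x\pi_t(x,\{1\})\quad(1\le t<T),\qquad w_T\le1. \tag{4.2}
$$
If action 1 always has probability at most $3/4$ after time 0, then $w_1\le(3/4)^{T-1}<1/4$, and so $J\le1/4$. The policy with $\theta=(0,\frac12,\dots,\frac12)$ attains $1/4$ and is thus a local maximum.

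Since $\chi$ is 3-Lipschitz, $G_{p_u}(\chi)\ge u-4\varepsilon$. For the policy that always plays 1, induction in (4.1) gives $V_t^\pi\ge\chi-4\varepsilon(T-t)$ for $t\ge1$. Hence $J^*\ge1-4\varepsilon T=1/2$, which proves (ii).

**The gradients.** Suppose that $\theta_t\in[\frac12,\frac34]$ for all $t\ge1$. These coordinates affect $F$ only through $\theta_0G_{p_1}(V_1^\pi)$ and the terms $\rho_t(H_t)$, all of which are nondecreasing in them. By (4.1) and (4.2),
$$
G_{p_1}(V_1^\pi)\le(3/4)^{T-1},\qquad 0\le H_t\le\mathbf 1_{\{\varphi>0\}} .
$$
The operators $G_p$ are monotone and positively homogeneous. Multiplying one coordinate $\theta_t$, $t\ge1$, by $1-h$ therefore multiplies each of these terms by at least $1-h$. It lowers $F$ by at most $h\big((3/4)^{T-1}+2^{-d}\big)$.

The objective under frozen worst-case kernels is smooth and touches $F$ from above. Its partial derivatives in $\theta_t$, $t\ge1$, thus lie in $\big[0,\,2((3/4)^{T-1}+2^{-d})\big]$. Under the stated bound on the step sizes, these coordinates stay in $[\frac12,\frac34]$, and $J\le1/4$. ∎

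In this same model, Theorem 3.8 applies under (A) with uniform restarts, $\kappa=3$, $\beta=0$, $B=\sqrt T$ and $\epsilon_{\rm app}=0$. Algorithm 1 reaches any fixed relative accuracy in a number of iterations that is polynomial in $T$ and independent of $d$.

### 4.2. Optimality of the domination constant

A *restart rule* is a concave nondecreasing map $\mathcal E:C(\mathcal X)\to\mathbb R$ such that $\mathcal E(V+u)=\mathcal E(V)+u$ for constants $u$. This covers every restart law followed by an adversary with any constraints or prices. Such a map is 1-Lipschitz, so it has a supergradient at every point. By monotonicity and the condition on constants, each supergradient is a probability measure. For $T=2$, define $S$ as before from $\bar J=\frac12\big(J+\mathcal E(V_1^\pi)\big)$.

**Theorem 4.2.** Let $q\ge1$, $d\ge8$, $n\in\mathbb N^*$, $\omega=\frac38\,4^{-q}$ and $0<\eta\le\omega/128$. Let $\varepsilon=1/8$ and $\mathcal X=[0,4n]\times\mathbb B$, where $\mathbb B$ is the closed unit ball of $\mathbb R^{d-1}$. Suppose that a restart rule and a constant $C\ge0$ satisfy
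$$
J^*-J(\pi)\le C\,S(\pi)+\eta
$$
for every policy in every two-stage, two-action model with $P_t^0\le8n\,m$. Then
$$
C\ge\frac{\omega n}4\min\Big\{d,\sqrt{\omega/(2\eta)}\Big\}.
$$
For $q=1$, the term $d$ can be removed from the minimum.

*Proof.* Put $\Delta=\max\{1/d,\sqrt{2\eta/\omega}\}$ if $q>1$, and $\Delta=\sqrt{2\eta/\omega}$ if $q=1$. Then $\Delta\le1/8$.

**Disjoint improvements.** Write $y=(y_1,y')$ and define
$$
w(y_1)=\operatorname{dist}(y_1,[0,1]+4\mathbb Z),\qquad V(y)=\min\{|y'|^2,w(y_1)\}.
$$
Let $R_j=\frac12+2j\Delta$ for the integers $j\ge0$ with $R_j\le\frac34$. There are more than $1/(8\Delta)$ of them. The function
$$
\psi_j(R)=R^2+\Delta^2-(R-R_j)^2
$$
is affine with slope $2R_j\ge1$, and it is at most 1 on $[0,1]$. For $0\le i<n$, let
$$
V_{ij}(y)=\min\big\{\max\{|y'|^2,\psi_j(|y'|)\},\,w(y_1)\big\}\quad\text{if }y_1\in[4i+1,4i+4],
$$
and $V_{ij}=V$ elsewhere. The differences $V_{ij}-V$ are continuous, take values in $[0,\Delta^2]$, and are positive on pairwise disjoint sets. If $\mu$ is a supergradient of $\mathcal E$ at $V/2$, we can therefore fix $(i,j)$ with
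$$
\mu(V_{ij}-V)\le8\Delta^3/n. \tag{4.3}
$$

**A nominal law that detects the improvement.** Let $\sigma$ be uniform on the shell $[4i+2,4i+3]\times\{1-1/d\le|y'|\le1\}$, and let $p_0$ be uniform on $[0,1]\times\mathbb B$. Both are at most $8n\,m$, because $(1-1/d)^{d-1}\le1/2$. Put
$$
\bar R=\sigma(|y'|),\qquad u=\bar R-R_j\in[\tfrac18,\tfrac12],\qquad \vartheta=(\varepsilon/u)^q\in[4^{-q},1],
$$
and let $p_1=\vartheta\sigma+(1-\vartheta)p_0$. Both $V$ and $V_{ij}$ vanish on the support of $p_0$.

Moving the shell radially inward by $u$ is admissible. The variance of $|y'|$ under $\sigma$ is at most $1/(4d^2)$, so
$$
G_{p_1}(V)\le\vartheta\big(R_j^2+1/(4d^2)\big).
$$
If $q=1$, the adversary can instead move the whole shell to radius $R_j$, which gives $G_{p_1}(V)\le\vartheta R_j^2$.

For $x$ in the shell and any $y\in\mathcal X$, we claim that
$$
V_{ij}(y)\ge\psi_j(|x'|)-2R_j|x-y| .
$$
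If $y_1\notin[4i+1,4i+4]$, then $|x-y|\ge1$ and the right-hand side is nonpositive. Otherwise it is at most $\psi_j(|y'|)$, and also at most $1-|x-y|\le w(y_1)$. This proves the claim.

By Jensen's inequality, any admissible transport moves the shell by at most $u$ on average. Hence $G_{p_1}(V_{ij})\ge\vartheta\psi_j(R_j)=\vartheta(R_j^2+\Delta^2)$, and in all cases
$$
\tfrac12\big(G_{p_1}(V_{ij})-G_{p_1}(V)\big)\ge\omega\Delta^2. \tag{4.4}
$$

**The model.** Set $P_0^0(x,a)=p_a$, $P_1^0=m$, $r_2=0$ and
$$
r_0(\cdot,0)=\tfrac12G_{p_1}(V),\quad r_0(\cdot,1)=0,\quad r_1(\cdot,0)=\tfrac12V,\quad r_1(\cdot,1)=\tfrac12V_{ij}.
$$
Let $\pi$ always play 0. By (4.4), $J^*-J(\pi)\ge\omega\Delta^2$.

The two actions at time 0 have the same value under $\pi$. Under $(1-h)\pi+h\pi'$, the value of action 0 is unchanged. Action 1 gains at most $h$ and is played with probability at most $h$, so $J$ increases by at most $h^2$. The restart term $\mathcal E(V_1)$ increases by at most $\frac h2\mu(V_{ij}-V)$. By (4.3), $S(\pi)\le2\Delta^3/n$.

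Since $\eta\le\omega\Delta^2/2$, we conclude that $C\ge\omega n/(4\Delta)$. ∎

For fixed $q$ and $\kappa=8n$, this matches Theorem 3.6 up to the factor $\log(1/\eta)$. It also shows that the condition $q>1$ in (B) cannot be dropped.

**Remark 4.3.** Hafsi et al. allow rewards that depend jointly on the action and the next state. In that generality, no restart rule has a domination constant subexponential in $d$, even when $\kappa=1$.

To see this, take $\mathcal X=[0,1]^d$, $\varepsilon\le1$, $T=2$ and $P_t^0=m$. Let $\mu$ be a supergradient of the rule at 0, and construct $\varphi$ as in Theorem 4.1 with $\bar\rho=(\mu+m)/2$. Use the rewards $a_0(1-\varphi(X_1))$ and $a_1\varphi(X_1)$. Always playing 1 earns 1, while the policy $\pi$ that always plays 0 earns nothing. A perturbation of $\pi$ of size $h$ raises $J$ by at most $h\,m(\varphi)+h^2$ and the restart term by at most $h\,\mu(\varphi)$. Hence $S(\pi)\le2^{-d}$.
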